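\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=.85in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{A Sharp Central Limit Theorem for Traces of Even Powers\\ of Symmetric Generalized Patterned Gaussian Matrices}
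\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalized Toeplitz, circulant, symmetric circulant, reverse circulant and Hankel matrices with Gaussian entries whose variances are bounded above and below. Different diagonals are independent, and the correlations inside a diagonal are arbitrary and may be negative. When the matrix $X_n$ is symmetric and $p$ is a fixed even integer, we show that the total variation distance between the standardized trace of $X_n^p$ and the normal law has exact order $\Tr(\Sigma^3)/(\Tr\Sigma^2)^{3/2}$, where $\Sigma$ is the covariance matrix of the entries. The central limit theorem then holds if and only if the largest share of a single diagonal in the sum of the squared covariances tends to zero. In these cases this replaces the positive lower bound on the covariances in a theorem of Rajasekaran by a necessary and sufficient condition, and it disproves his conjecture that no condition is needed. Under his lower bound, we also find the exact order of the distance for all five models and every fixed $p\ge2$. It is $n^{-1/2}$, $n^{-1}$ or $1$, depending on the model and on the parity of $p$.
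\end{abstract}

\section{Introduction}

A linear eigenvalue statistic of an $n\times n$ random matrix $X_n$ is the sum of the values of a test function at the eigenvalues. This paper concerns monomial test functions, that is, the variables
\[
W_n=\Tr(X_n^p),\qquad F_n=\frac{W_n-\E W_n}{\sqrt{\Var W_n}},
\]
where $p\ge 2$ is fixed. For patterned Gaussian matrices with correlated entries, we ask when $F_n$ is close to a standard normal variable $Z$, and how close it is.

Central limit theorems for classical patterned matrices were proved by Chatterjee \cite{Cha} and by Liu, Sun and Wang \cite{LSW} in the Toeplitz case, and by Adhikari and Saha \cite{AS} for circulant-type and Hankel matrices. Odd powers of Hankel matrices have non-Gaussian limits \cite{KMS22}. For general patterns filled with independent inputs, see \cite{KMS26} and its references. Variance profiles are treated in \cite{AJS}, and correlated matrices of Wigner type in \cite{SS,EL}. Sharp or nearly sharp rates of convergence are known for Wigner matrices \cite{BH} and for $\beta$-ensembles \cite{AHMP}.

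The closest work is that of Rajasekaran \cite{Raj}, who studied five models in which the entries of a diagonal are correlated rather than equal. His main result \cite[Theorem 1.2]{Raj} assumes that all covariances inside each diagonal are at least a constant $\gamma>0$. It states that $F_n\to Z$ in total variation, provided that $p$ is even in the reverse circulant and Hankel models. The proof gives the rate $O((\log n)^p/\sqrt n)$. He conjectured that the assumption on the covariances can be dropped \cite[Conjecture 6.1]{Raj}.

We recall the Toeplitz model, which extends that of \cite{FL}. The other four are in Section \ref{sec:models}.

\begin{definition}\label{def}
Partition the cells $(i,j)\in[n]^2$ into the \emph{diagonals} $\cD_k=\{(i,j):|i-j|=k\}$. A \emph{generalized Toeplitz matrix} is a symmetric matrix $X_n=n^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are real, centered and jointly Gaussian, and entries on different diagonals are independent. We always assume that $n\geq 4$ and that
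\[
m\le \E\xi_{ij}^2\le M\qquad\text{for all } i,j,n,
\]
with constants $0<m\le M<\infty$.
\end{definition}

For cells $x,y\in\cD_k$ write $c_k(x,y)=\E\xi_x\xi_y$. Let $\Sigma$ be the $n^2\times n^2$ covariance matrix of the entries of $X_n$, including the normalization. Put
\[
S_k=\sum_{x,y\in\cD_k}c_k(x,y)^2,\qquad \rho(\Sigma)=\frac{\Tr\Sigma^3}{(\Tr\Sigma^2)^{3/2}}.
\]
All of these depend on $n$. We use the total variation and Kolmogorov distances
\[
d_{TV}(F,Z)=\sup_{A\text{ Borel}}|\P(F\in A)-\P(Z\in A)|,\qquad d_K(F,Z)=\sup_{t\in\R}|\P(F\le t)-\P(Z\le t)|,
\]
so that $d_K\le d_{TV}$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants. Our main result is the following.

\begin{theorem}\label{main}
Let $X_n$ be a generalized Toeplitz or symmetric circulant matrix, or a symmetric matrix from one of the other three models. The correlations inside the diagonals are arbitrary. Let $p\ge2$ be even. Then
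\[
\Var W_n\asymp\Tr\Sigma^2,\qquad d_K(F_n,Z)\asymp d_{TV}(F_n,Z)\asymp\rho(\Sigma),
\]
with constants depending only on $p,m,M$. Moreover, as $n\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F_n$ converges in distribution to $N(0,1)$;
\item[(ii)] $F_n$ converges in total variation to $N(0,1)$;
\item[(iii)] $\max_kS_k\big/\sum_kS_k\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $S_k\le4M^2n^2$, condition (iii) holds whenever $n^{-2}\sum_kS_k\to\infty$. Under the hypothesis of \cite[Theorem 1.2]{Raj} this quantity has order $n$. On the other hand, (iii) can fail when every covariance is $0$ or $1$, so Conjecture 6.1 of \cite{Raj} is false (Example \ref{ex:counter}). Theorem \ref{limit} describes the fluctuations when (iii) fails. Neither the symmetry of $X_n$ nor the evenness of $p$ can be omitted from Theorem \ref{main} (Example \ref{ex:signs}).
\end{remark}

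\begin{remark}
The estimate $d_{TV}\asymp\rho(\Sigma)$ for even $p$ does not require a pattern. Theorem \ref{general} proves it for every centered real symmetric Gaussian matrix $X$ with $aI\preceq\E X^2\preceq bI$ and $a>0$, with constants depending only on $p$ and $b/a$. For $p=2$ the centered trace lies in the second Wiener chaos, and the rate is known from the optimal fourth moment theorem of Nourdin and Peccati \cite{NP15}. For $p\ge4$ it involves several chaoses, and that theorem does not apply.
\end{remark}

The next theorem includes odd powers and nonsymmetric matrices. It gives the exact rate under the hypothesis of \cite[Theorem 1.2]{Raj}.

\begin{theorem}\label{rates}
Let $X_n$ belong to any of the five models, and suppose that $c_k(x,y)\ge\gamma>0$ for all $n$, $k$ and $x,y\in\cD_k$. For all large $n$, both $d_K(F_n,Z)$ and $d_{TV}(F_n,Z)$ have the order shown below, with constants depending only on $p,\gamma,M$.
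\begin{center}
\begin{tabular}{l|c|c}
 & $p\ge2$ even & $p\ge3$ odd\\ \hline
Toeplitz, symmetric circulant & $n^{-1/2}$ & $n^{-1}$\\
circulant & $n^{-1}$ & $n^{-1}$\\
reverse circulant, Hankel & $n^{-1/2}$ & $1$
\end{tabular}
\end{center}
\end{theorem}

Remark 1.3 of \cite{Raj} leaves open whether the parity restriction is needed for reverse circulant matrices. By the last entry of the table, it is needed for every covariance structure allowed there. Our third result deals with small correlations. Let $\mu=n^{-1}\Tr\Sigma^2=n^{-3}\sum_kS_k$, which up to a bounded factor is the mean square of the covariances $c_k(x,y)$. We write $\|\cdot\|$ for the operator norm.

\begin{theorem}\label{decay}
Let $X_n$ belong to any of the five models, let $p\ge2$, and suppose that $\Var W_n>0$. There is $C=C(p,M)$ such that
\[
d_{TV}(F_n,Z)\le\frac{C\|\Sigma\|}{\sqrt{\Var W_n}},\qquad\text{and, if $p$ is odd,}\qquad d_{TV}(F_n,Z)\le\frac{C\mu^{1/6}}{\sqrt{\Var W_n}}.
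\]
If all covariances are nonnegative, then $\Var W_n\ge m^p$.
\end{theorem}

The first bound is a variant, free of logarithms, of the second order Poincar\'e bounds of \cite{Cha}. For nonnegative covariances it weakens the decay $o(n^{-1/3})$ required in \cite[Theorem 1.5]{Raj} to $o(1)$. For odd $p$, decay in mean square is then enough.

The proof of Theorem \ref{main} has two main steps. First, we bound every connected Wick diagram on $r$ traces by a multiple of $\Tr\Sigma^r$. For this we cut the diagram where it carries the largest eigenvalue of $\Sigma$ between two traces, and read what remains as a product of operators. Second, we prove matching lower bounds for the second and third cumulants. Diagrams can cancel when correlations are negative, so here we use the convexity of $X\mapsto\Tr X^p$. Stein's method, iterated as in \cite{NP15}, and an expansion of the characteristic function convert these estimates into the theorem. No bound on $\|X_n\|$ is used, which is why no logarithm appears.

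Section \ref{sec:first} reduces normal approximation to estimates on diagrams. Section \ref{sec:cum} carries out the two main steps and proves Theorem \ref{main}. Theorems \ref{rates} and \ref{decay} are proved in Sections \ref{sec:rates} and \ref{sec:decay}. Section \ref{sec:beyond} contains the examples and the non-Gaussian approximation.

\subsection{The Other Generalized Patterned Matrix Models}\label{sec:models}

The remaining models of \cite{Raj} use other partitions of $[n]^2$, whose classes $\cD_k$ we still call diagonals.

\begin{definition}
A \emph{generalized symmetric circulant matrix} is defined as in Definition \ref{def}, with the level sets of $\min(|i-j|,n-|i-j|)$ as diagonals. \emph{Generalized circulant}, \emph{reverse circulant} and \emph{Hankel matrices} are defined using the level sets of $j-i \bmod n$, of $i+j\bmod n$ and of $i+j$, respectively. In these last three models $X_n$ is not required to be symmetric.
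\end{definition}

In all five models, a diagonal has at most two cells in each row and in each column. Two distinct cells $(i,j)$ and $(i,j')$ can lie on the same diagonal only if $2i\equiv j+j'\pmod n$.

\section{Proof of Theorem \ref{main}: Outline and First Steps}\label{sec:first}

We first describe the matrix as a Gaussian series. We then express the cumulants of its trace through diagrams, and show that sums of diagrams control the distance to the normal law from both sides.

Let $X$ be any nonzero centered real Gaussian $n\times n$ matrix. Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the nonzero eigenvalues of its covariance matrix $\Sigma$. Diagonalizing $\Sigma$ gives
\begin{equation}\label{series}
X=\sum_{\alpha=1}^Ng_\alpha B_\alpha,\qquad \Tr(B_\alpha B_\beta^T)=\lambda_\alpha\delta_{\alpha\beta},
\end{equation}
where $g$ is a standard Gaussian vector in $\R^N$. We call $\alpha$ a \emph{label}, and set
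\[
s^2=\max\Big(\Big\|\sum_\alpha B_\alpha B_\alpha^T\Big\|,\Big\|\sum_\alpha B_\alpha^TB_\alpha\Big\|\Big).
\]
The numbers $s$ and $\|\Sigma\|^{1/2}$ are the usual parameters of matrix concentration \cite{BBvH}. We write $\|\cdot\|_2$ for the Euclidean norm of a vector, matrix or tensor. In a patterned model $\Sigma$ is block diagonal, with one block $\Sigma_k$ for each diagonal, and we choose each $B_\alpha$ to be supported on one diagonal.

\begin{lemma}\label{pattern}
The following hold in all five models.
\begin{enumerate}
\item[(a)] $\Tr\Sigma_k\le2M$ for every $k$, $\|\Sigma\|\le2M$, and $\Tr\Sigma^2\ge m^2$.
\item[(b)] $s^2\le2M$. If the sums defining $s^2$ are restricted to $L$ labels, their norms are at most $4ML/n$.
\item[(c)] $\E\|X_nB_\alpha\|_2^2\ge m\lambda_\alpha/2$ for every $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
A diagonal has at most $2n$ cells, and the $n^2$ diagonal entries of $\Sigma$ lie in $[m/n,M/n]$. This gives (a).

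Let $X^{(k)}$ be the part of $X_n$ on $\cD_k$. It has at most two nonzero entries in each row and column. Hence, for $u\in\R^n$,
\[
\E\|X^{(k)}u\|_2^2\le\frac{2M}n\sum_{(i,j)\in\cD_k}u_j^2\le\frac{4M}{n}\|u\|_2^2.
\]
The left side is the sum of $\|B_\alpha u\|_2^2$ over the labels belonging to $\cD_k$. Sum the first bound over all diagonals, or the second over at most $L$ of them. The same applies to the transposes, and (b) follows.

A column $u$ of $B_\alpha$ has at most two nonzero coordinates. In all but at most two rows of $X_n$, the entries multiplying these coordinates are independent. Thus $\E\|X_nu\|_2^2\ge(n-2)(m/n)\|u\|_2^2$. Summing over the columns gives (c).
\end{proof}

We need some standard Gaussian calculus \cite[Chapters 2 and 3]{NP12}. For a tensor $f$ of order $q$ on $\R^N$, let $I_q(f)$ be the projection of $\sum f_{\alpha_1\dots\alpha_q}g_{\alpha_1}\cdots g_{\alpha_q}$ on the $q$th Wiener chaos. It depends only on the symmetrization of $f$. Different chaoses are orthogonal, and $\E I_q(f)^2\le q!\|f\|_2^2$, with equality for symmetric $f$. The operator $\cN=x\cdot\nabla-\Delta$ multiplies the $q$th chaos by $q$. Let $\cN^{-1}$ be its inverse on centered polynomials, extended by zero on constants, and put
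\[
\Gamma(G,H)=\nabla\cN^{-1}G\cdot\nabla H.
\]
If $G$ is a polynomial and $H$ is $C^1$ with polynomially bounded gradient, integration by parts gives
\begin{equation}\label{ibp}
\Cov(G,H)=\E\,\Gamma(G,H).
\end{equation}

\begin{known}[Product Formula]
For tensors $f,f'$ of orders $q,q'$,
\[
I_q(f)I_{q'}(f')=\sum_\tau I_{q+q'-2|\tau|}(f\otimes_\tau f').
\]
Here $\tau$ runs over the partial matchings between the slots of $f$ and those of $f'$, and $f\otimes_\tau f'$ is obtained by contracting matched slots.
\end{known}

\begin{known}[Stein's Equation]
For bounded continuous $h$, the equation $\phi'(x)-x\phi(x)=h(x)-\E h(Z)$ has a $C^1$ solution with $\|\phi\|_\infty\le\sqrt{\pi/2}\,\|h-\E h(Z)\|_\infty$ and $\|\phi'\|_\infty\le2\|h-\E h(Z)\|_\infty$.
\end{known}

The derivative $\partial_\alpha I_q(f)$ is the sum, over the slots of $f$, of $I_{q-1}$ applied to $f$ with that slot fixed at $\alpha$. The product formula therefore gives, for $q\ge1$,
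\begin{equation}\label{gammaprod}
\Gamma\big(I_q(f),I_{q'}(f')\big)=\sum_{\tau\ne\emptyset}\frac{|\tau|}{q}\,I_{q+q'-2|\tau|}(f\otimes_\tau f').
\end{equation}

Now let $W=\Tr X^p$, assume that $\sigma^2=\Var W>0$, and let $F=(W-\E W)/\sigma$. We view $V_r=[r]\times(\mathbb Z/p\mathbb Z)$ as $r$ disjoint \emph{cycles} with $p$ \emph{positions} each. The successor of $v$ on its cycle is $v^+$. A \emph{diagram} $\pi$ is a set of disjoint pairs of positions, and a pair joining two different cycles is a \emph{link}. The diagram is \emph{connected} if its links connect the $r$ cycles, and \emph{complete} if every position is paired. Let $\cC_r$ be the set of complete connected diagrams on $V_r$.

Given $\pi$, take the tensor $\prod_{l=1}^r\Tr(B_{\alpha(l,1)}\cdots B_{\alpha(l,p)})$, which has one slot for each position, and contract the paired slots. Call the result $f_\pi$, and let $Q_\pi=I_q(f_\pi)$, where $q$ is the number of unpaired positions. If $\pi$ is not complete, then $\E Q_\pi=0$. If it is complete, $Q_\pi$ is the number
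\begin{equation}\label{entries}
Q_\pi=\sum_{i:V_r\to[n]}\ \prod_{\{v,w\}\in\pi}\E\big[X_{i(v)i(v^+)}X_{i(w)i(w^+)}\big].
\end{equation}
By Wick's theorem, $\E W^r$ is the sum of these numbers over all complete diagrams. They factor over connected components, so the $r$th cumulant is $\kappa_r(W)=\sum_{\pi\in\cC_r}Q_\pi$. Define
\[
K_r=\sigma^{-r}\sum_{\pi\in\cC_r}|Q_\pi|,\qquad J_r=K_r+\sqrt{K_{2r}}.
\]

\begin{lemma}\label{algebra}
Let $\cA_r$ be the set of variables $\sigma^{-r}\sum_\pi w_\pi Q_\pi$, where $\pi$ runs over the connected diagrams on $V_r$ and $0\le w_\pi\le1$. Then $F\in\cA_1$ and $\Gamma(\cA_r,\cA_{r'})\subset\cA_{r+r'}$. Every $G\in\cA_r$ satisfies $\Var G\le K_{2r}$ and $\E|G|\le J_r$.
\end{lemma}

\begin{proof}
By the product formula, $W$ is the sum of $Q_\pi$ over all diagrams on $V_1$. Centering removes the complete ones, so $F\in\cA_1$. By \eqref{gammaprod}, $\Gamma(Q_\pi,Q_{\pi'})$ is a combination of the $Q_{\pi\cup\pi'\cup\tau}$ with $\tau\neq\emptyset$, with coefficients in $[0,1]$. If $\pi$ and $\pi'$ are connected, so is each such diagram, and it determines $\pi$, $\pi'$ and $\tau$. This proves the inclusion.

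For $G\in\cA_r$ only complete diagrams contribute to the mean, so $|\E G|\le K_r$. Applying this to $\Gamma(G,G)\in\cA_{2r}$ and using \eqref{ibp} gives $\Var G\le K_{2r}$. The bound on $\E|G|$ follows.
\end{proof}

Part (a) of the next proposition uses the iteration of Stein's equation from \cite{NP15}. Part (b) adapts the cumulant expansion of \cite{BBNP}.

\begin{proposition}\label{stein}
\begin{enumerate}
\item[(a)] $d_{TV}(F,Z)\le2\sqrt{\Var\Gamma(F,F)}$ and $d_{TV}(F,Z)\le8K_4+6J_3$.
\item[(b)] Let $r\in\{3,4\}$, and suppose that $J_{r+1}\le A\kappa_r(F)$ for some $A\ge1$. Put $\eta=0$ if $r=3$ and $\eta=|\kappa_3(F)|$ if $r=4$. Then, with absolute constants $c,C>0$,
\[
d_K(F,Z)\ge cA^{-r}\kappa_r(F)-C\eta.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_1=\Gamma(F,F)$, so that $\E\Gamma_1=1$. For (a), it suffices to test against continuous $h:\R\to[0,1]$. Let $\phi$ solve Stein's equation for $h$. By \eqref{ibp},
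\[
\E h(F)-\E h(Z)=\E[\phi'(F)(1-\Gamma_1)],
\]
and $|\phi'|\le2$ gives the first bound. Now let $\chi$ solve Stein's equation for $\phi'$, so that $|\chi|\le6$ and $|\chi'|\le8$. Since $1-\Gamma_1$ is centered, the last expectation equals
\[
\E\big[(\chi'(F)-F\chi(F))(1-\Gamma_1)\big]=\E\big[\chi'(F)(1-\Gamma_1)^2\big]+\E\big[\chi(F)\,\Gamma(F,\Gamma_1)\big],
\]
again by \eqref{ibp}. As $\Gamma_1\in\cA_2$ and $\Gamma(F,\Gamma_1)\in\cA_3$, Lemma \ref{algebra} gives the second bound.

For (b), put $\Gamma_{j+1}=\Gamma(\Gamma_j,F)\in\cA_{j+2}$ and $\varphi(\theta)=\E e^{\ii\theta F}$. By \eqref{ibp},
\[
\varphi'(\theta)=-\theta\,\E[\Gamma_1e^{\ii\theta F}],\qquad
\E[\Gamma_je^{\ii\theta F}]=\varphi(\theta)\E\Gamma_j+\ii\theta\,\E[\Gamma_{j+1}e^{\ii\theta F}].
\]
Therefore
\[
\varphi'(\theta)=\varphi(\theta)\sum_{j=1}^{r-1}\ii^{j+1}\theta^j\,\E\Gamma_j+\ii^{r+1}\theta^r\,\E[\Gamma_re^{\ii\theta F}].
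\]
Comparing Taylor coefficients of $\varphi'/\varphi$ at zero gives $\E\Gamma_j=\kappa_{j+1}(F)/j!$ for $j<r$. Write $\kappa=\kappa_r(F)$. We have $\E|\Gamma_r|\le J_{r+1}\le A\kappa$, and $e^{\theta^2/2}\varphi(\theta)=1+O(\theta)$ on $[0,1]$. On that interval, with absolute implied constants,
\[
\big(e^{\theta^2/2}\varphi(\theta)\big)'=\frac{\ii^r\theta^{r-1}\kappa}{(r-1)!}+O(A\kappa\theta^r+\eta).
\]
Integrating, we find absolute constants $c_1,c_2,C_1>0$ such that
\begin{equation}\label{cf}
\mathrm{Re}\big[\ii^{-r}(\varphi(\theta)-e^{-\theta^2/2})\big]\ge c_1\kappa\theta^r-C_1\eta\qquad\text{for }0\le\theta\le\theta_0:=c_2/A.
\end{equation}
Fix a smooth probability density $w$ supported in $[1/2,1]$, and let $h(x)=\int e^{\ii\theta_0tx}w(t)\,dt$. This is a Schwartz function, and $\int|h'|$ does not depend on $\theta_0$. Averaging \eqref{cf} gives
\[
c_1\kappa(\theta_0/2)^r-C_1\eta\le|\E h(F)-\E h(Z)|\le d_K(F,Z)\int|h'|.\qedhere
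\]
\end{proof}

\section{Bounding the Cumulants of the Trace}\label{sec:cum}

We begin with the upper bound on diagrams. It rests on a device of Mingo and Speicher \cite{MS}, who bound a sum attached to a graph by writing it as a product of operators. See \cite{BM} for another application of their method to cumulants of traces.

Consider an ordered list of tensors $T_1,\dots,T_L$. Each index is either shared by exactly two tensors and summed over, or belongs to one tensor and is declared an \emph{input} or an \emph{output}. An index of $T_l$ is \emph{incoming} if it is an input or is shared with an earlier tensor. Otherwise it is \emph{outgoing}. Let $\|T_l\|$ be the operator norm of $T_l$ as a matrix from its incoming to its outgoing indices. If one of the two sets is empty, this is the Euclidean norm.

\begin{lemma}\label{network}
The contracted tensor, viewed as a matrix from the inputs to the outputs, has norm at most $\prod_l\|T_l\|$.
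\end{lemma}

\begin{proof}
At stage $l$, list the outputs of $T_1,\dots,T_l$, the inputs of $T_{l+1},\dots,T_L$, and the indices shared between these two groups. Up to a permutation of factors, $T_l\otimes I$ maps tensors with the indices of stage $l-1$ to tensors with the indices of stage $l$. The contracted tensor is the product of these $L$ maps.
\end{proof}

We place the tensor $(B_\alpha)_{ij}$ at every position. Its two matrix indices are shared with the neighboring positions on the cycle, and its label is shared with its partner, if it has one. By \eqref{series} and the definition of $s$, two bounds are available.
\begin{enumerate}
\item[(N1)] If one matrix index is incoming and the other is outgoing, the norm is at most $s$. This holds for either direction of the label and any restriction of its range.
\item[(N2)] If both matrix indices have one direction and the label has the other, and the label is restricted to a subset of $\{\beta,\dots,N\}$, the norm is at most $\sqrt{\lambda_\beta}$. The same holds if both matrix indices have one direction and the label is fixed at $\beta$.
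\end{enumerate}

Choose two distinct positions on a cycle, an \emph{entrance} and an \emph{exit}. They divide the cycle into two arcs. A \emph{sweep} lists the entrance, the interior of one arc, the interior of the other arc, and the exit, with both arcs traversed from entrance to exit. In a sweep, (N1) applies at every position other than the entrance and the exit. The next lemma arranges for (N2) to apply at these two. Its proof is a variant of the ear decomposition construction of the $st$-numberings of \cite{LEC}.

\begin{lemma}\label{order}
Let $p$ be even, $r\ge2$ and $\pi\in\cC_r$, and let $e$ be a link of $\pi$. There is a total order on $V_r$ that restricts to a sweep on each cycle and has the following properties. All entrances and exits belong to links, and $e$ consists of an entrance and an exit. Every other entrance comes after its partner, and every other exit comes before its partner.
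\end{lemma}

\begin{proof}
Form the multigraph whose vertices are the cycles and whose edges are the links. It is connected, and its degrees are even because $p$ is even. Hence every edge lies on a circuit, that is, a closed path without repeated vertices or edges.

Take a circuit $C_1,\dots,C_l$ in which $e$ joins $C_l$ to $C_1$. On each $C_j$, let the entrance and exit be the positions at which the circuit arrives and leaves. They are distinct, because a position belongs to only one pair. Sweep $C_1,\dots,C_l$ in turn. The required properties hold on these cycles.

Suppose some cycles have not been ordered. Choose a link from an ordered cycle to an unordered one, and follow a circuit through this link until it first returns to an ordered cycle. We obtain a path that leaves an ordered position $x$, visits distinct new cycles, and ends at an ordered position $y$. Its first and last links are different, so $x\ne y$. Reversing the path if necessary, assume that $x$ precedes $y$. Define entrances and exits along the path, sweep the new cycles in turn, and insert the resulting list immediately after $x$. Each new entrance then follows its partner, and each new exit precedes its partner. The old positions keep their relative order. Repeat until all cycles are ordered.
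\end{proof}

\begin{proposition}\label{upper}
For every centered real Gaussian matrix, every even $p$, every $r\ge2$ and every $\pi\in\cC_r$,
\[
|Q_\pi|\le\frac{rp}2\,s^{r(p-2)}\Tr\Sigma^r.
\]
\end{proposition}

\begin{proof}
The number $Q_\pi$ is a sum over assignments of a label to each pair. Enumerate the links, and split the sum according to the smallest label $\beta$ on a link and the first link $e$ that carries it. For given $(e,\beta)$, the label of $e$ is fixed at $\beta$, the earlier links have labels greater than $\beta$, and the later links have labels at least $\beta$. Pairs that are not links are unrestricted. Each constraint concerns a single label, so this part of the sum is a contraction of tensors without inputs or outputs.

Order the positions by Lemma \ref{order}. Then (N2) applies at the $r$ entrances and the $r$ exits, and (N1) applies at the other $r(p-2)$ positions. By Lemma \ref{network}, this part of the sum is at most $\lambda_\beta^rs^{r(p-2)}$ in absolute value. Sum over $\beta$ and over the at most $rp/2$ links.
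\end{proof}

We turn to the lower bounds. A convex function of a Gaussian vector has nonnegative third cumulant, under suitable integrability. This follows from a convexity theorem of Chen \cite{Chen}, and special cases appear in \cite{Pan}. We need a quantitative version. The identity \eqref{third} behind it is in the spirit of the moment identities of Privault \cite{Pri}.

\begin{lemma}\label{convex}
Let $G$ be a convex polynomial on $\R^N$, and let $H=\E\nabla^2G(g)$. Then
\[
\Var G(g)\ge\frac12\sum_\alpha H_{\alpha\alpha}^2,\qquad \kappa_3(G(g))\ge\frac14\sum_\alpha H_{\alpha\alpha}^3.
\]
\end{lemma}

\begin{proof}
The component of $G$ in the second chaos is $\frac12I_2(H)$. Its variance is $\frac12\|H\|_2^2$, which gives the first bound.

For the second, assume that $\E G=0$, and put $u=\nabla\cN^{-1}G$ and $A=\nabla^2\cN^{-1}G$. Since $\partial_j\cN=(\cN+1)\partial_j$, we have $\nabla G=(\cN+1)u$ and $\nabla^2G=(\cN+2)A$. Let
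\[
T=\E\Big[u^TAu+\sum_{i,j,k}(\partial_kA_{ij})\,u_jA_{ik}\Big].
\]
Using $\E[P\,\cN P']=\E[\nabla P\cdot\nabla P']$ for polynomials $P,P'$, and $\partial_ku_i=A_{ik}$, we obtain
\[
\E[u^TA\nabla G]=T+\E\Tr A^3,\qquad \E[u^T(\nabla^2G)u]=2T.
\]
Two applications of \eqref{ibp} give
\[
\E G^3=2\E[G\,u\cdot\nabla G]=2\E[u\cdot\nabla(u\cdot\nabla G)]=2\E[u^TA\nabla G]+2\E[u^T(\nabla^2G)u].
\]
Consequently
\begin{equation}\label{third}
\E G^3=3\,\E[u^T(\nabla^2G)u]+2\,\E\Tr A^3.
\end{equation}
The first term is nonnegative by convexity. By Mehler's formula for $(\cN+2)^{-1}$,
\[
A(x)=\int_0^1t\;\E\,(\nabla^2G)\big(tx+\sqrt{1-t^2}\,g\big)\,dt,
\]
so $A\succeq0$ and $\E A=H/2$. Apply Jensen's inequality first to the spectral measures of $A$ and then to the expectation. This gives $\E\Tr A^3\ge\sum_\alpha\E(A_{\alpha\alpha})^3\ge\frac18\sum_\alpha H_{\alpha\alpha}^3$.
\end{proof}

\begin{lemma}\label{hessian}
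Let $X$ be symmetric and $p$ even. Then $W$ is a convex function of $g$. If $\E\|XB_\alpha\|_2^2\ge a\lambda_\alpha$ with $a>0$, then $\E\,\partial_\alpha^2W\ge p\,a^{(p-2)/2}\lambda_\alpha$.
\end{lemma}

\begin{proof}
Since $X$ is symmetric, so is each $B_\alpha=\E[g_\alpha X]$. Let $q=p-2$. For real $x,y$,
\[
\sum_{l=0}^qx^ly^{q-l}=\frac{x^q+y^q}2+\frac{(x+y)^2}2\sum_{l=0}^{q/2-1}x^{2l}y^{q-2-2l}\ge\frac{x^q+y^q}2.
\]
Write a symmetric matrix $B$ in an orthonormal eigenbasis of $X$, with eigenvalues $x_i$. Then
\[
\frac{d^2}{dt^2}\Big|_{t=0}\Tr(X+tB)^p=p\sum_{i,j}B_{ij}^2\sum_{l=0}^qx_i^lx_j^{q-l}\ge p\Tr(B^2X^q)\ge0,
\]
which proves convexity. The map $h\mapsto\lambda_\alpha^{-1}\E\Tr(B_\alpha^2h(X))$ is integration against a probability measure on $\R$ whose second moment is at least $a$. Since $q$ is even, its $q$th moment is at least $a^{q/2}$.
\end{proof}

We can now prove the two-sided estimate without reference to a pattern.

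\begin{theorem}\label{general}
Let $X$ be a nonzero centered real symmetric Gaussian matrix, written as in \eqref{series}, and let $p\ge2$ be even. Suppose that $a,b>0$ satisfy $\E X^2\preceq bI$ and $\E\|XB_\alpha\|_2^2\ge a\lambda_\alpha$ for all $\alpha$. The last condition holds in particular if $\E X^2\succeq aI$. Then
\[
\Var W\asymp b^{p-2}\Tr\Sigma^2,\qquad d_K(F,Z)\asymp d_{TV}(F,Z)\asymp\rho(\Sigma),
\]
with constants depending only on $p$ and $b/a$.
\end{theorem}

\begin{proof}
Rescale so that $b=1$, which gives $s\le1$. Lemmas \ref{convex} and \ref{hessian} yield $\sigma^2\ge c\Tr\Sigma^2$ and $\kappa_3(W)\ge c\Tr\Sigma^3$. Proposition \ref{upper} yields $\sigma^2\le C\Tr\Sigma^2$. Put $t_r=\Tr\Sigma^r/(\Tr\Sigma^2)^{r/2}$, so that $t_3=\rho(\Sigma)$. These bounds and Proposition \ref{upper} give
\[
\kappa_3(F)\ge ct_3,\qquad K_r\le Ct_r\quad(2\le r\le8).
\]
Each $t_r$ is the sum of the $r$th powers of the same numbers in $[0,1]$. Hence $t_4\le t_3$ and $t_{2r}\le t_r^2$, and so $K_4$, $J_3$ and $J_4$ are at most $Ct_3$. Proposition \ref{stein}(a) gives $d_{TV}(F,Z)\le Ct_3$. Part (b) applies with $r=3$ and a constant $A$, and gives $d_K(F,Z)\ge ct_3$.
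\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{pattern}, Theorem \ref{general} applies with $a=m/2$ and $b=2M$. This proves the estimates. Convergence in distribution to $Z$ is equivalent to convergence in $d_K$, so (i) and (ii) are both equivalent to $\rho(\Sigma)\to0$.

Let $\vartheta=\|\Sigma\|/(\Tr\Sigma^2)^{1/2}$. Then $\vartheta^3\le\rho(\Sigma)\le\vartheta$. We have $S_k=n^2\Tr\Sigma_k^2$, and Lemma \ref{pattern}(a) gives $\|\Sigma_k\|^2\le\Tr\Sigma_k^2\le2M\|\Sigma_k\|$. Since $\Tr\Sigma^2\ge m^2$, it follows that
\[
\vartheta^2\le\frac{\max_kS_k}{\sum_kS_k}\le\frac{2M}m\,\vartheta.
\]
Thus (iii) is also equivalent to $\rho(\Sigma)\to0$.
\end{proof}

\section{Exact Rates for All Five Models with Covariances Bounded Below}\label{sec:rates}

In this section $\gamma\le c_k(x,y)\le M$ for all $x,y\in\cD_k$. Every term in \eqref{entries} is then nonnegative, so $K_r=\kappa_r(F_n)$ for $r\ge2$. If $rp$ is odd, there are no complete diagrams and $K_r=0$. Otherwise we find the order of the cumulants by counting solutions of linear systems, as in the moment method for patterned matrices \cite{BDJ,LSW}.

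\begin{lemma}\label{count}
Let $p,r\ge2$ with $rp$ even. Then $\kappa_r(W_n)\asymp1$ for the circulant model with $r$ odd, and for the reverse circulant and Hankel models with $p$ odd. In all other cases $\kappa_r(W_n)\asymp n$. The constants depend only on $p,r,\gamma,M$.
\end{lemma}

\begin{proof}
Fix $\pi\in\cC_r$. Put $\ell_v(i)=i(v^+)+i(v)$ in the reverse circulant and Hankel models, and $\ell_v(i)=i(v^+)-i(v)$ in the other three. By \eqref{entries}, $n^{rp/2}Q_\pi$ is comparable to the number of maps $i:V_r\to[n]$ such that
\begin{equation}\label{system}
\ell_v(i)=\epsilon_{vw}\,\ell_w(i)\qquad\text{for all }\{v,w\}\in\pi
\end{equation}
for some admissible signs $\epsilon_{vw}$. All signs are admissible in the Toeplitz and symmetric circulant models, and only $\epsilon\equiv1$ in the others. The equations are over the integers in the Toeplitz and Hankel models, and modulo $n$ otherwise.

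Fix the signs, and write \eqref{system} as $\Lambda i=0$. The integer matrix $\Lambda$ has $rp/2$ rows and $rp$ columns, and does not depend on $n$. Let $d$ be the dimension of its real kernel. By the Smith normal form, there are at most $Cn^d$ solutions modulo $n$. Conversely, the constant map $\lceil n/2\rceil$ is an integer solution. Fix $d$ linearly independent integer solutions, and add to this map their integer combinations with coefficients bounded by a small multiple of $n$. This gives at least $cn^d$ integer solutions with values in $[n]$. In both settings, therefore, the number of solutions has order $n^d$. Since $d=rp/2+\dim\ker\Lambda^T$, we get $\kappa_r(W_n)\asymp n^\delta$, where $\delta$ is the largest value of $\dim\ker\Lambda^T$ over $\pi\in\cC_r$ and admissible signs. Here $\cC_r$ is nonempty, because it contains every completion of
\[
\pi_0=\big\{\{(l,2),(l+1,1)\}:l\in\mathbb Z/r\mathbb Z\big\}.
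\]

The elements of $\ker\Lambda^T$ correspond to the functions $z:V_r\to\R$ with $z(w)=-\epsilon_{vw}z(v)$ on each pair and $\sum_vz(v)\ell_v=0$. The last condition says that $z$ alternates in sign around each cycle in the reverse circulant and Hankel models. In the other models it says that $z$ is constant on each cycle. As $\pi$ is connected, $z$ is determined by one of its values and $|z|$ is constant. Hence $\delta\le1$.

In the Toeplitz and symmetric circulant models, $\epsilon\equiv-1$ and $z\equiv1$ show that $\delta=1$.

In the reverse circulant and Hankel models with $p$ odd, alternation forces $z=0$. In the circulant model, the pairs force $\sum_vz(v)=0$, so $z=0$ when $r$ is odd. In these cases $\delta=0$.

It remains to treat the reverse circulant and Hankel models with $p$ even, and the circulant model with $r$ even. Take $z(l,t)=(-1)^t$ in the first case and $z(l,t)=(-1)^l$ in the second. Then $z$ takes each sign equally often, and each pair of $\pi_0$ joins opposite signs. Complete $\pi_0$ by pairing opposite signs. For this diagram $z$ gives a nonzero element of $\ker\Lambda^T$, so $\delta=1$.
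\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
We combine Lemma \ref{count} with Proposition \ref{stein}.

Suppose first that $p$ is even and the model is not the circulant one. Then $K_r\asymp n^{1-r/2}$ for each $r\ge2$. Thus $\kappa_3(F_n)\asymp J_3\asymp n^{-1/2}$ and $K_4\asymp J_4\asymp n^{-1}$. Part (a), and part (b) with $r=3$, give the order $n^{-1/2}$.

Next consider the circulant model with any $p\geq2$, or the Toeplitz or symmetric circulant model with $p$ odd. Then $K_r\asymp n^{1-r/2}$ for even $r$, and $K_r=O(n^{-r/2})$ for odd $r\ge3$. Hence
\[
\kappa_4(F_n)\asymp n^{-1},\qquad \kappa_3(F_n)=O(n^{-3/2}),\qquad J_3=O(n^{-1}),\qquad J_5=O(n^{-2}).
\]
Part (a) gives $d_{TV}\le C/n$. Part (b) with $r=4$ gives $d_K\ge c/n-Cn^{-3/2}$.

Finally, consider the reverse circulant or Hankel model with $p$ odd. Then $K_r\asymp1$ for even $r$ and $K_r=0$ for odd $r$. Part (b) with $r=4$ gives $d_K\ge c$.
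\end{proof}

\section{Fluctuations with Decaying Correlations}\label{sec:decay}

Let $X_n$ belong to any of the five models. Write $W_n-\E W_n=\sum_{q=1}^pI_q(f_q)$ with symmetric tensors $f_q$. Then $f_q=0$ unless $q$ has the parity of $p$, and $\|f_q\|_2\le\sigma$. For a tensor $f$ of order at least two, let $\|f\|_*$ be the largest operator norm obtained by dividing its slots into two nonempty groups, the inputs and the outputs.

\begin{lemma}\label{flat}
There is $C=C(p,M)$ such that $\|f_q\|_*\le C\|\Sigma\|$ for $q\ge2$, and $\|f_q\|_*\le C\mu^{1/6}$ for $q\ge3$.
\end{lemma}

\begin{proof}
The tensor $f_q$ is the sum of the symmetrizations of the $f_\pi$, over the diagrams on $V_1$ with $q$ unpaired positions. It is therefore enough to treat one $f_\pi$ and one division of its slots. Sweep the cycle with any input position as entrance and any output position as exit. Lemma \ref{network}, (N1) and (N2) give the bound $\lambda_1s^{p-2}$. By Lemma \ref{pattern}, this proves the first claim.

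Now let $q\ge3$ and $\eta>0$. Call a label $\alpha$ large if $\lambda_\alpha>\eta$, and small otherwise. There are at most $n\mu/\eta^2$ large labels. Split $f_\pi$ into $2^q$ pieces according to the types of the labels at the unpaired positions.

If one of these labels is small, use its position as the entrance or the exit, according to whether it is an input or an output. The piece then has norm at most $\sqrt{\eta\lambda_1}\,s^{p-2}$. If all are large, some unpaired position is neither the entrance nor the exit. By Lemma \ref{pattern}(b), the factor $s$ at that position can be replaced by $2\sqrt{M\mu}/\eta$. Altogether $\|f_\pi\|_*\le C(\sqrt\eta+\sqrt\mu/\eta)$. Take $\eta=\mu^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decay}]
Let $q\ge2$ and $1\le q'\le q$. Every nonconstant term of \eqref{gammaprod} has $1\le|\tau|<q$. For such $\tau$ the contraction is a product of two matrices, and $\|f_q\otimes_\tau f_{q'}\|_2\le\|f_q\|_*\|f_{q'}\|_2$. Hence
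\begin{equation}\label{contr}
\sqrt{\Var\Gamma\big(I_q(f_q),I_{q'}(f_{q'})\big)}\le C\sigma\|f_q\|_*,
\end{equation}
and the same holds with the arguments of $\Gamma$ exchanged. The term $\Gamma(I_1(f_1),I_1(f_1))$ is constant. Proposition \ref{stein}(a) now gives
\[
d_{TV}(F_n,Z)\le C\sigma^{-1}\max_{q\ge2}\|f_q\|_*.
\]
Both bounds follow from Lemma \ref{flat}, since $f_2=0$ for odd $p$.

Suppose the covariances are nonnegative. In the expansion of $\kappa_2(W_n)$, keep only the diagram that pairs $(1,t)$ with $(2,t)$ for every $t$. In \eqref{entries}, keep only the $n^p$ maps with $i(1,t)=i(2,t)$ for every $t$. Each contributes at least $(m/n)^p$, so $\sigma^2\ge m^p$.
\end{proof}

Section 6.1 of \cite{Raj} anticipates a phase transition for odd powers of Hankel matrices, and possibly of reverse circulant matrices. We can locate it in the \emph{equicorrelated} models. There the $\xi_{ij}$ have variance one, and two entries on the same diagonal have covariance $\gamma_n\in[0,1]$, unless the symmetry of the model identifies them.

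\begin{corollary}
In the equicorrelated reverse circulant and Hankel models with odd $p\ge3$, $F_n\to Z$ in total variation if and only if $\gamma_n\to0$. In all other equicorrelated cases with $p\ge2$, the convergence holds for every sequence $(\gamma_n)$.
\end{corollary}

\begin{proof}
The row sums of $\Sigma$ give $\|\Sigma\|\le2/n+2\gamma_n$. Every subsequence has a further subsequence along which $\gamma_n$ either tends to zero or stays bounded away from zero. Apply Theorem \ref{decay} in the first case and Theorem \ref{rates} in the second.
\end{proof}

\section{The Limits of Universality}\label{sec:beyond}

\subsection{The Conditions on the Covariances}

\begin{example}\label{ex:counter}
Take a generalized Toeplitz matrix with unit variances, and let $1\le L\le n/2$. Make each of the diagonals $\cD_0,\dots,\cD_{L-1}$ constant, and let all other entries be independent up to symmetry. Then $\Sigma$ has $L$ eigenvalues in $[1,2]$, and its other nonzero eigenvalues equal $2/n$. Thus $\Tr\Sigma^2\asymp\Tr\Sigma^3\asymp L$, and for every even $p$,
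\[
d_K(F_n,Z)\asymp d_{TV}(F_n,Z)\asymp L^{-1/2}.
\]
The central limit theorem holds exactly when $L\to\infty$. The choice $L=1$ disproves \cite[Conjecture 6.1]{Raj}, and hence also its sub-Gaussian extension in \cite[Section 6.2]{Raj}. For $L=1$ and $p=2$ the obstruction is visible directly, since $W_n=\xi_{11}^2+\frac2n\sum_{i<j}\xi_{ij}^2$.
\end{example}

\begin{example}
Consider the equicorrelated Toeplitz model. For $k\ge1$, apart from zeros, $\Sigma_k$ has the eigenvalue $\frac2n(1-\gamma_n+(n-k)\gamma_n)$ once and the eigenvalue $\frac2n(1-\gamma_n)$ with multiplicity $n-k-1$. For $k=0$ the factor $2$ is absent. Hence $\Tr\Sigma^r\asymp n^{2-r}+n\gamma_n^r$ for $r=2,3$. For even $p$, Theorem \ref{main} gives the rate along the whole interpolation from Wigner to Toeplitz matrices:
\[
d_{TV}(F_n,Z)\asymp\begin{cases}
n^{-1}, & 0\le\gamma_n\le n^{-2/3},\\
n\gamma_n^3, & n^{-2/3}\le\gamma_n\le n^{-1/2},\\
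n^{-1/2}, & n^{-1/2}\le\gamma_n\le1.
\end{cases}
\]
\end{example}

\begin{example}\label{ex:signs}
Changing the signs of entries affects neither the numbers $S_k$ nor the spectrum of $\Sigma$. For odd powers or nonsymmetric matrices, it can destroy the central limit theorem. Let $n$ be even, and let $\zeta_0,\dots,\zeta_{n-1}$ be independent standard normal variables.

The generalized Toeplitz matrix with $\xi_{ij}=(-1)^{ij}\zeta_{|i-j|}$ satisfies $\xi_{n+1-i,n+1-j}=-(-1)^{i+j}\xi_{ij}$. It is therefore similar to its negative, and $W_n=0$ for every odd $p$.

Next define a generalized circulant matrix by $\xi_{i,i+k}=\zeta_k$ for $0\le k\le n/2$ and $\xi_{i,i+k}=(-1)^i\zeta_k$ for $n/2<k<n$, with indices modulo $n$. In $\Tr X_n^2$ the sum over $i$ vanishes unless $k\in\{0,n/2\}$, so $\Tr X_n^2=\zeta_0^2+\zeta_{n/2}^2$.

Both matrices satisfy condition (iii) of Theorem \ref{main}.
\end{example}

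\subsection{Beyond Gaussian Limits}

For symmetric matrices and even powers, one approximation does hold for every correlation structure. The normal variable has to be supplemented by independent chi-square terms.

\begin{theorem}\label{limit}
Under the hypotheses of Theorem \ref{main}, there are numbers $\omega,b_1,\dots,b_N\ge0$, depending on the law of $X_n$ and on $p$, with the following property. If $Z_0,\dots,Z_N$ are independent standard normal variables and $Y_n=\omega Z_0+\sum_{j=1}^Nb_j(Z_j^2-1)$, then
\[
\big|\E e^{\ii\theta F_n}-\E e^{\ii\theta Y_n}\big|\le C\theta^2n^{-1/6}\qquad\text{for all }\theta\in\R,
\]
where $C$ depends only on $p,m,M$.
\end{theorem}

\begin{proof}
Let $U=I_2(f_2)/\sigma$, $R=F_n-U$ and $\omega^2=\E R^2$. The matrix $f_2=\frac12\E\nabla^2W_n$ is positive semidefinite by Lemma \ref{hessian}. Hence $U$ has the law of $\sum_jb_j(Z_j^2-1)$, where the $b_j\ge0$ are the eigenvalues of $f_2/\sigma$.

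The variable $R$ involves only chaoses of order at least four. By \eqref{ibp}, $\Gamma(R,U)$ has mean $0$ and $\Gamma(R,R)$ has mean $\omega^2$. By \eqref{contr}, Lemma \ref{flat}, Theorem \ref{main} and Lemma \ref{pattern}(a), their standard deviations are at most
\[
C\mu^{1/6}/\sigma\le Cn^{-1/6}(\Tr\Sigma^2)^{-1/3}\le Cn^{-1/6}.
\]
For $0\le t\le1$ put $\psi(t)=\E e^{\ii\theta(U+tR)}$. By \eqref{ibp},
\[
\psi'(t)=-\theta^2\,\E\big[(\Gamma(R,U)+t\,\Gamma(R,R))e^{\ii\theta(U+tR)}\big]=-\theta^2\omega^2t\,\psi(t)+O(\theta^2n^{-1/6}).
\]
Solving this equation gives $\psi(1)=e^{-\theta^2\omega^2/2}\psi(0)+O(\theta^2n^{-1/6})$, which is the claim.
\end{proof}

Two questions are not settled here. For odd powers or nonsymmetric matrices with general nonnegative covariances, we have no explicit necessary and sufficient condition comparable to (iii). We also do not treat non-Gaussian entries.

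\end{document}
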